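# How Much Memory Does Decentralized Planning Need? A Trichotomy for Two-Agent Hyperproperties on Stopping MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planners for the probabilistic hyperlogic PHyperLTL improve on memoryless policies by unfolding memory into the model. We determine how quickly this can approach the optimum, for two agents with separate policies that maximise the probability of an LTL formula in a stopping Markov decision process (MDP). Every formula falls into one of three classes: on the worst MDP, the number of controller nodes needed for ε-optimality is constant, polylogarithmic in 1/ε, or polynomial in 1/ε. The class is decidable, and every positive integer power of the logarithm occurs. The lower bounds hold for randomised controllers; the polylogarithmic ones hold along a sequence of ε tending to 0. For the meeting objective with trap probability at least δ per step, the worst case is $(1/\varepsilon)^{\Theta(1/\delta)}$ nodes for small δ and $\varepsilon=O(\delta^4)$. Storing the entire trace is then optimal up to a constant factor in the number of bits.

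## 1 Introduction

*Planning with probabilistic hyperproperties.* Pontiggia et al. [1] describe a team by independent copies of one MDP and an LTL formula that relates their traces. Each agent sees only its own copy. They prove that model checking their logic, PHyperLTL, is undecidable, and they give an abstraction-refinement algorithm that finds the best memoryless policies.

*Adding memory.* To go further, they unfold a finite memory into the MDP. Their experiments use zero or one bit, on models in which every action may lead to a trap. The extra bit helps on some benchmarks and not on others. Each additional bit enlarges the product that must be analysed, so it matters how fast the loss can decrease as memory grows. Undecidability does not answer this question, because with traps a finite memory always comes within ε of the optimum.

*Motivating example.* Two agents want to be at a target $T$ at the same time. Agent 2 visits $T$ either at times 1 and 4 or at times 2 and 5, with equal probability. Chance takes agent 1 through $T$ at time 1 or at time 2, again with equal probability. At time 3, in a state common to both cases, it chooses whether to return at time 4 or at time 5.

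A memoryless policy achieves probability 3/4, whereas one bit achieves probability 1. The choice matters only if the agents have not yet met, and under that condition the past of agent 1 is evidence about agent 2. We ask how much evidence of this kind a specification can force an agent to keep.

*Contributions.* We classify all two-agent LTL objectives, with one policy per agent, by the controller size they require on stopping MDPs (Theorem 3). There are three classes, and the class can be computed from the formula. In particular, no formula has an intermediate worst-case rate such as $2^{\sqrt{\log(1/\varepsilon)}}$. The lower bounds concern the controllers themselves, so they limit every synthesis algorithm that outputs finite-state controllers.

We then separate the three objectives on which [1] compares with a Dec-MDP solver. In the table, $h$ is the maximal expected time until a sink is reached.

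| Objective | Sufficient on every instance | Necessary on some instance |
|---|---|---|
| Race (absorbing target) | $O(h\log\frac1\varepsilon)$ | $c\log\frac1\varepsilon$, for arbitrarily small ε |
| Current state opacity | $O(\frac{h^2}{\varepsilon}\log^2\frac1\varepsilon)$ | $(1/\varepsilon)^{c}$, for all small ε |
| Meeting | $(1/\varepsilon)^{O(h)}$ | $(1/\varepsilon)^{\Omega(h)}$, for all small ε |

### Related work

*Controllers for decentralized planning.* Finite-state controllers are ε-optimal for discounted Dec-POMDPs [2]. For independent agents with additive rewards, it suffices to know the local state and the time [3, 4], which gives $O(\log(1/\varepsilon))$ nodes under discounting. Temporal objectives couple the agents through an automaton that neither observes, so this argument does not extend to them. We know of no earlier classification of controller size for such objectives.

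*Hyperproperties and word relations.* Probabilistic hyperlogics are undecidable on MDPs in general [1, 5]. Gerlach et al. [6] obtain a tractable fragment by comparing probabilities of single-trace events. Our first class corresponds to the recognizable relations, for which membership is known to be decidable [7, 8]. We borrow from that work the use of regular sets of representatives.

Our other tools are the growth dichotomy for regular languages [9, 10], Turakainen's simulation of weighted automata by probabilistic ones [11], and the dissimilarity argument used for automaticity [12]. Irrational rotations and palindromes are classical sources of nonregular stochastic languages. The main new step is to extract a hard planning instance from an *arbitrary* formula outside the lower classes.

## 2 Background

Let $\Sigma=2^{AP}$, where $AP$ is the set of propositions of the formula. An MDP is a tuple $M=(S,\mathit{Act},\mathcal P,L)$ with $S$ and $\mathit{Act}$ finite and $L:S\to\Sigma$. A *sink* is a state that no action leaves; it may carry any label.

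The MDP is *stopping* if a sink is reached almost surely from every state under every policy. Its *horizon* $h$ is the maximal expected number of steps until this happens, or 1 if that is larger. If every action leads to a sink with probability at least δ, then $h\le1/\delta$. Almost every trace of a stopping MDP lies in the set $W\subseteq\Sigma^\omega$ of eventually constant words.

Fix an LTL formula φ over propositions $a_1,a_2$ ($a\in AP$), where the index names the agent. An *instance* $I=(M,s_1,s_2)$ is a stopping MDP with two initial states. We consider the specification
$$\exists(\hat\sigma_1\hat\sigma_2).\ \forall\hat s_1\in\{s_1\}(\hat\sigma_1)\ \forall\hat s_2\in\{s_2\}(\hat\sigma_2).\ \mathbb P_{\max}(\varphi).$$
Thus agent $i$ runs its own copy of $M$ from $s_i$, and the copies move independently and in lockstep. The *value* is the supremum of the probability of φ over pairs of policies, each depending only on its own agent's history.

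**Definition 1 (Controller).** A *$k$-node controller* has $k$ nodes, one of them initial. In each step it draws an action and a next node from a distribution determined by the current node and state. We write $\mathrm{mem}(I,\varepsilon)$ for the least $k$ such that some pair of $k$-node controllers comes within ε of the value. Throughout, $0<\varepsilon\le1/2$.

Unfolding $b$ bits as in [1] yields the deterministic $2^b$-node controllers. All our upper bounds use deterministic controllers. All our lower bounds use instances with rational probabilities in which one agent has no choices.

### 2.1 Languages and series

We use the following *growth dichotomy* [9, 10]. A regular language either has $O(t^d)$ words of length $t$ for some $d$, or contains a set $u_0\{w_0,w_1\}^*u_1$ with $w_0\ne w_1$ and $|w_0|=|w_1|$. It is decidable which case holds.

A *rational series* is a function $f(z_1\cdots z_n)=\alpha A_{z_1}\cdots A_{z_n}\beta$ given by rational vectors and matrices. We also write it as the formal sum $\sum_z f(z)z$. Rational series are closed under linear combinations, concatenation, the star of a series without constant term, and pointwise products [13].

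**Lemma 2 (Biased coin, after [11]).** *For every rational series $f$ there are $\eta>0$ and a finite-state randomised procedure with rational probabilities that reads $z$ and then outputs heads with probability $\frac12(1+\eta^{|z|+1}f(z))$. In each of its states, heads has positive probability.*

*Proof.* We may assume that α is the first unit vector $\mathbf e_1$. Choose a rational η such that the absolute row sums of each $\eta A_a$ are at most 1 and all $|\eta\beta_j|\le\frac12$. Keep a register $v\in\{0,\pm\mathbf e_1,\pm\mathbf e_2,\dots\}$, initially $\mathbf e_1$. On letter $a$, move from $\pm\mathbf e_i$ to $\pm\mathrm{sgn}(A_a(i,j))\mathbf e_j$ with probability $\eta|A_a(i,j)|$, and otherwise to the absorbing value 0. The expected register after $z$ is $\eta^{|z|}\alpha A_{z_1}\cdots A_{z_n}$. Output heads with probability $\frac12(1+\eta v\beta)$. ∎

## 3 A Trichotomy for Memory

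### 3.1 Rank and growth

The *payoff matrix* $R:W\times W\to\{0,1\}$ has $R(x,y)=1$ iff $(x,y)\models\varphi$. A matrix with finitely many different entries has finite rank iff it has finitely many different columns. So $R$ has finite rank iff, on $W\times W$, the formula is a Boolean combination of single-agent properties.

For finite words $x,\tilde x$ of equal length, write $x\sim\tilde x$ if, for every $y\in W$,
$$x'\mapsto R(xx',y)-R(\tilde xx',y)\quad\text{is constant on }W.$$
Equivalent prefixes may have different prospects, but they give agent 1 the same preferences about its future. If $x\sim\tilde x$, then $xa\sim\tilde xa$. The *growth* $g_1(t)$ is the number of classes of words of length $t$. Define $g_2$ symmetrically for agent 2.

**Theorem 3.** *For every two-agent LTL formula φ, exactly one of the following holds, and it is decidable which.*

1. *$R$ has finite rank. Then a number of nodes depending only on φ suffices to attain the value of every instance.*
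2. *$R$ has infinite rank, and $g_1(t),g_2(t)=O(t^d)$ for some $d$. Then $\mathrm{mem}(I,\varepsilon)=O\big((h\log\frac1\varepsilon)^{d+1}\big)$ for every instance. For some instance and some $c>0$, $\mathrm{mem}(I,\varepsilon)\ge c\log\frac1\varepsilon$ for arbitrarily small ε.*
3. *$g_1$ or $g_2$ is not polynomially bounded. Then $\mathrm{mem}(I,\varepsilon)\le(1/\varepsilon)^{O(h)}$ for every instance. For some instance and some $c>0$, $\mathrm{mem}(I,\varepsilon)\ge(1/\varepsilon)^c$ for all sufficiently small ε.*

*The constants in the upper bounds depend only on φ.*

We prove exclusivity and decidability next, the upper bounds in Sec. 4, and the lower bounds in Sec. 5 and Appendix A.

### 3.2 Residuals

A pair of finite words $x,y$ of equal length acts on matrices by
$$(m\cdot(x,y))(x',y')=m(xx',yy').$$
This action is linear and does not increase rank. The set $Q$ of *residuals* $R\cdot(x,y)$ is finite, since each is determined by a state of a deterministic Rabin automaton for φ.

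Consider the following finitely many functions on $W$:

- the columns $q(\cdot,a^\omega)$, for $q\in Q$ and $a\in\Sigma$;
- all columns of those matrices $q$ and $q-q'$ ($q,q'\in Q$) that have finite rank.

Let $\mathcal C$ be their closure under the quotients $\psi\mapsto\psi(x\,\cdot)$, $x\in\Sigma^*$. This set is finite: the quotient of a given column by any sufficiently long word has the form $q(\cdot,a^\omega)$ or $(q-q')(\cdot,a^\omega)$. Let $\chi(x)$ be the map that $x$ induces on $\mathcal C$. Then χ is a morphism into a finite monoid.

If $R$ has finite rank, words of equal length with the same image under χ are equivalent. So $g_1$ is bounded, and by symmetry so is $g_2$. The three cases are therefore exclusive.

For decidability, encode an element of $W$ by a finite word whose last letter is repeated forever. Each residual becomes a relation accepted by a synchronous finite automaton. Such relations are effectively closed under Boolean operations and projection. Hence the length-lexicographically least indices of the different columns of $R$ form an effectively regular language, which we test for finiteness, as in [7].

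In the same way, we can decide whether all columns of $q-q'$ are constant. Now $x\sim\tilde x$ iff this holds for $R\cdot(x,y)-R\cdot(\tilde x,y)$ for every $y$ of length $|x|$. So ∼ is synchronous, and the lexicographically least members of its classes form an effectively regular language. It has $g_1(t)$ words of length $t$, and the growth dichotomy applies.

## 4 Planning with Small Controllers

Fix a distribution μ on $W$ for the trace of agent 2. After the prefix $x$, agent 1 faces the payoff function
$$F_x(x')=\sum_y\mu(y)R(xx',y).$$
Call two functions *ζ-close* if their difference is uniformly within ζ of a constant.

**Lemma 4.** *Suppose that for each $t\le\tau$ there is a set $X_t\subseteq\Sigma^t$ such that every $F_x$ with $|x|=t$ is ζ-close to some $F_{\tilde x}$ with $\tilde x\in X_t$. Then a deterministic controller with $\sum_{t\le\tau}|X_t|$ nodes comes within $2\zeta\tau+2^{-\lfloor\tau/\lceil2h\rceil\rfloor}$ of the best response to μ.*

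*Proof.* Let $\mathrm{opt}(F,s)$ be the supremum of the expectation of $F$ over policies from $s$. The *regret* of a policy for $(F,s)$ is its shortfall from this value. Replacing $F$ by a ζ-close function changes the regret by at most $2\zeta$.

The nodes are the elements of the sets $X_t$. In state $s$ and node $x\in X_t$ with $t<\tau$, play an action α that maximises $\sum_{s'}\mathcal P(s,\alpha,s')\,\mathrm{opt}(F_{xL(s)},s')$, and move to the representative $\tilde x$ of $xL(s)$. Nodes in $X_\tau$ behave arbitrarily.

The maximum equals $\mathrm{opt}(F_x,s)$. So the regret of node $x$ for $(F_x,s)$ is the expected regret of node $\tilde x$ for $(F_{xL(s)},s')$. This is at most $2\zeta$ plus its expected regret for $(F_{\tilde x},s')$.

Iterate τ times. The remaining regret is 0 in a sink and at most 1 elsewhere. By Markov's inequality, each period of $\lceil2h\rceil$ steps ends in a sink with probability at least 1/2. ∎

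To obtain two small controllers, start from an $\varepsilon/3$-optimal pair. Replace the first policy by an $\varepsilon/3$-best response to the second, and then the second by an $\varepsilon/3$-best response to the new first.

If $x\sim\tilde x$, then $F_x$ and $F_{\tilde x}$ are 0-close for every μ. Lemma 4 with $\tau=O(h\log\frac1\varepsilon)$ therefore gives
$$\mathrm{mem}(I,\varepsilon)\le\max_i\sum_{t\le\tau}g_i(t).$$
This proves the upper bound in case 2, and also in case 3 because $g_i(t)\le|\Sigma|^t$.

In case 1, $F_x$ depends only on $\chi(x)$. Computing a best response is then a terminal-reward problem on the product of $M$ with the monoid of χ, which has a deterministic memoryless optimal policy. Two exact best responses thus turn any pair into a pair of bounded size that is at least as good. There are finitely many deterministic pairs of this size, so one of them attains the value.

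## 5 From Formulae to Hard Instances

### 5.1 Quizzes

A *quiz* is an instance in which agent 2 has no choices and agent 1 makes a single choice. After a fixed prefix, agent 1 runs through *blocks*. These are paths drawn independently from a fixed finite distribution, and some are marked *final*. In the first final block, agent 1 chooses between two answers, after which chance takes it to a sink.

For a sequence $w$ of blocks ending in a final one, the *advantage* $\mathrm{adv}(w)$ is the conditional probability of φ under the first answer minus that under the second. A controller falls short of the value by exactly
$$\sum_w\Pr(w)\,|\mathrm{adv}(w)|\,\Pr(\text{worse answer}\mid w).\tag{1}$$

**Lemma 5.** *Suppose there are $k+1$ sequences of non-final blocks with the following property. Any two have a common completion on which their advantages have opposite signs and on which both satisfy $\Pr\cdot|\mathrm{adv}|\ge\gamma$. Then every $k$-node controller loses at least $\gamma/(2k)$.*

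*Proof.* After each sequence, some node has conditional probability at least $1/k$. Two sequences share such a node. From that node, the distribution of the answer on their common completion is the same for both. For one of them the answer is wrong with probability at least 1/2. Apply (1). ∎

A *bet* is a finitely supported function $\nu:W\to\mathbb Q$ with sum 0. Write $\langle\nu,F\rangle=\sum_{x'}\nu(x')F(x')$. Given words $X_\gamma$ indexed by letters, write $X_w$ for their concatenation along $w$.

**Definition 6.** Let Γ be a finite alphabet. A nonzero function $G:\Gamma^+\to\mathbb Q$ is *realisable* if there are nonempty words $u$ and $X_\gamma$ ($\gamma\in\Gamma$), a bet ν, constants $c,\rho>0$, and a rational stopping Markov chain for agent 2 such that
$$\langle\nu,F_{uX_w}\rangle=c\rho^{|w|}G(w)\qquad(w\in\Gamma^+).$$

A realisable function yields a quiz. Agent 1 emits $u$ and then uniformly random blocks $X_\gamma$, each final with probability 1/2. At the end of a final block it chooses between the normalised positive and negative parts of ν. It then emits a word drawn from the chosen distribution. In this quiz $\mathrm{adv}(w)$ has the sign of $G(w)$, and for some constant $C$,
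$$\Pr(w)|\mathrm{adv}(w)|\ge C^{-|w|}|G(w)|.\tag{2}$$

### 5.2 Programming the advantage

Let $\mathcal V$ be the rational span of $Q$ modulo its subspace of finite-rank matrices. This space has finite dimension, and pairs of words act on it linearly. For a formal combination π of words of length $|x|$, put $m\cdot(x,\pi)=\sum_y\pi(y)\,m\cdot(x,y)$. We show that, as far as $\mathcal V$ is concerned, agent 2 can use negative probabilities.

**Lemma 7.** *Let ℓ be a linear functional on $\mathcal V$, and let $U,U'$ be finite sets of functions $W\to\mathbb Q$. There are finitely supported rational vectors $\nu\perp U$ and $\xi\perp U'$ with $\nu^{\top}q\,\xi=\ell(q)$ for all $q\in Q$.*

*Proof.* The columns of the finite-rank matrices in the span of $Q$ span a finite-dimensional space. Add a basis of it to $U$. Every pair $\nu\perp U$, $\xi\perp U'$ now defines a functional $m\mapsto\nu^\top m\,\xi$ on $\mathcal V$.

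We choose pairs $(\nu_j,\xi_j)$ one at a time until their functionals $\ell_j$ form a basis of the dual space. At step $j$, take an infinite-rank $m$ on which all earlier functionals vanish. Add $q\xi_i$ to $U$ and $\nu_i^\top q$ to $U'$, for all $i<j$ and $q\in Q$. Some pair $\nu_j\perp U$, $\xi_j\perp U'$ has $\nu_j^\top m\,\xi_j\neq0$, since otherwise $m$ would have rank at most $|U|+|U'|$.

By construction, $\nu_i^\top q\,\xi_j=0$ for $i\ne j$. If $\ell=\sum_jc_j\ell_j$, take $\nu=\sum_jc_j\nu_j$ and $\xi=\sum_j\xi_j$. ∎

**Lemma 8.** *For every linear functional ℓ on $\mathcal V$ there is a number $K$ with the following property. Let $t_0\ge1$ and $B\ge K$. Let $f=\sum_{n\ge1}f_n$ be a rational series, where $f_n$ is a combination of words of length $t_0+nB$ and all words begin with the same letter. Then there are a rational stopping chain for agent 2, a bet ν, and $c,\rho>0$ such that*
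$$\langle\nu,F_x\rangle=c\rho^n\,\ell\big(R\cdot(x,f_n)\big)\qquad\text{whenever }|x|=t_0+nB,\ n\ge1.$$

*Proof.* For $z\in\Sigma^+$, let $z^\infty$ be $z$ with its last letter repeated forever. Let $\mu_0(z)=(2|\Sigma|)^{-|z|}$. This distribution draws uniform letters and stops after each with probability 1/2.

Apply Lemma 7 with the following sets, where $q$ ranges over $Q$ and $a$ over Σ:

- $U$ contains the constant 1, all $q(\cdot,a^\omega)$, and all $\sum_z\mu_0(z)q(\cdot,z^\infty)$;
- $U'$ contains all $q(a^\omega,\cdot)$.

The sums are rational because they are acceptance probabilities in finite rational chains. Choose $K$ such that every word in the supports of ν and ξ equals $z^\infty$ for some $z\in\Sigma^K$.

Let $b$ be the common first letter. Define a rational series by $\tilde f(yz)=f(by)\xi(z^\infty)$ for $|z|=K$, and let it be 0 on words shorter than $K$. Consider the chain that emits $bz^\infty$ with $z\sim\mu_0$, while feeding $z$ to the coin of Lemma 2 for $\tilde f$.

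Condition this chain on heads. To do so, multiply each transition probability by the probability of heads from its target, divided by the probability of heads from its source. The result is a rational stopping chain that generates $z$ with probability proportional to
$$\mu_0(z)+\mu_0(z)\,\eta^{|z|+1}\tilde f(z).$$

Let $|x|=t=t_0+nB$. The first summand contributes 0 to $\langle\nu,F_x\rangle$. Indeed, after $t$ letters agent 2 has either stopped or continues with a fresh sample from $\mu_0$, and $\nu\perp U$.

The second summand consists of terms in which agent 2 emits a word $y$ of some $f_{n'}$, followed by a continuation weighted by ξ.

- If $n'<n$, its trace is constant from time $t$ on. The term vanishes because $\nu\perp U$.
- If $n'>n$, the trace of agent 1 is constant from time $|y|$ on. The sum over continuations vanishes because $\xi\perp U'$.
- If $n'=n$, the sum over continuations is $f(y)\,\nu^\top(R\cdot(x,y))\,\xi$ times a positive factor $c\rho^n$ that depends only on the length.

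Summing over $y$ proves the claim. ∎

### 5.3 Infinite rank forces a clock

Let $G_{\rm rot}(n)=\mathrm{Re}\,(1+2i)^n$. This is a rational series over one letter. Its values are odd integers, so they have absolute value at least 1.

**Lemma 9.** *For infinitely many $N$ there is a set $\Lambda$ of at least $N/28$ residues modulo $N$ with the following property. If $n,n'\in[0,2N)$ have different residues in Λ, then $G_{\rm rot}(n+j)$ and $G_{\rm rot}(n'+j)$ have opposite signs for some $1\le j\le N$.*

*Proof.* The number $\alpha=\arg(1+2i)/2\pi$ is irrational, because $(1+2i)/(1-2i)$ is not an algebraic integer. So there are infinitely many coprime pairs $(a,N)$ with $|\alpha-a/N|<N^{-2}$. Take one with $N\ge28$. Let Λ consist of the residues $n$ for which $na\bmod N$ is a multiple of 7 in $[0,N/4]$.

Suppose $na\bmod N<n'a\bmod N$. Choose $j$ with $(n+j)a\equiv\lfloor N/4\rfloor-3\pmod N$. For $m<3N$ we have $|m\alpha-ma/N|<3/N$. Hence, modulo 1, $(n+j)\alpha$ lies in $(0,\frac14)$ and $(n'+j)\alpha$ lies in $(\frac14,\frac12)$. Finally, $G_{\rm rot}(m)$ has the sign of $\cos2\pi m\alpha$. ∎

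Suppose $R$ has infinite rank. A matrix $q$ consists of the finitely many blocks $q\cdot(a,b)$ with $a,b\in\Sigma$, so an infinite-rank residual has an infinite-rank successor. Since $Q$ is finite, some infinite-rank $p=R\cdot(u,u')$ satisfies $p\cdot(v,v')=p$, with $u$ and $v$ nonempty.

Choose ℓ with $\ell(p)=1$, and replace $(v,v')$ by a power of length at least $K$. Lemma 8 with $f_n=G_{\rm rot}(n)\,u'v'^n$ shows that $G_{\rm rot}$ is realisable. By (2) and Lemmas 5 and 9, there is a constant $C$ with $\mathrm{mem}(I,C^{-N})\ge N/28$ for infinitely many $N$. This is the lower bound in case 2.

### 5.4 Superpolynomial growth forces a comparator

A *comparator* is a function on words $w=(a_1,b_1)\cdots(a_n,b_n)$ over $\{0,1\}^2$ of the form
$$G(w)=\sum_{j=1}^n\big(4^{-j}a_j+2^{-j}b_j\big)-\theta_n,$$
where $\kappa(3/4)^n\le\theta_n\le\frac32\kappa(3/4)^n$ for a constant $\kappa>0$.

**Proposition 10.** *If $g_1$ is not polynomially bounded, some comparator is realisable.*

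The proof finds two blocks that agent 1 can use as bits, and a word with which agent 2 can probe one bit. If the probe changes the residual by a matrix of infinite rank, Lemma 8 cancels the unwanted effects of the other bits. If the change has finite rank, agent 2 can stop soon after probing, and a direct construction works. Appendix A gives the full proof.

We now deduce the lower bound in case 3, assuming by symmetry that $g_1$ is not polynomially bounded. Let $N$ be large. Take the $2^{N-1}$ words of length $2N$ in which $a_j$ is arbitrary for $N<j<2N$ and all other bits are 0. Their sums are distinct multiples of $4\cdot16^{-N}$ in $[0,4^{-N}/3)$.

We have $\theta_{4N}>4^{-N}$ and $\theta_{n+1}\ge\theta_n/2$. So the first $n>4N$ with $\theta_n\le4^{-N}$ satisfies $\theta_n>4^{-N}/2$ and $n=O(N)$. A completion to length $n$ can add any multiple of $16^{-N}$ in $[0,4^{-N})$, using the bits $b_j$ with $2N<j\le4N$.

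For two sums $A<A'$, the interval $(\theta_n-A',\theta_n-A)$ contains such a multiple at distance at least $16^{-N}$ from both ends. On that completion the two values of $G$ have opposite signs and absolute value at least $16^{-N}$. By (2) and Lemma 5, $\mathrm{mem}(I,C^{-N})\ge2^{N-1}$ for a constant $C$ and all large $N$. This completes the proof of Theorem 3.

## 6 Case Studies

*Meeting.* For $\varphi=\Diamond(T_1\wedge T_2)$, the exponent $O(h)$ in Theorem 3 is optimal. This holds even when every action may lead to a trap, as in the models of [1].

**Theorem 11.** *There is a constant $C$ such that for every $r\ge1$ there is a meeting instance with $O(r^2)$ states, in which every action leads to an unlabelled sink with probability at least $\delta=1/(3r)$, and*
$$\mathrm{mem}(I,C^{-N}r^{-2})>2^{rN-1}\qquad\text{for all }N\ge1.$$
*Consequently, for $\varepsilon\le(Cr)^{-4}$, the worst case over instances with trap probability at least δ is $(1/\varepsilon)^{\Theta(1/\delta)}$ nodes.*

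Already for $N=1$, an inverse-polynomial accuracy requires exponentially many nodes in $r$.

*Proof.* For $x\in\{0,1\}^n$ let
$$P(x)=\Big(\sum_j2^jx_j-\sum_j2^{n+1-j}x_j\Big)^2-\tfrac12.$$
This is a rational series, say with matrices $A_0,A_1$. It satisfies $|P|\ge\frac12$ and is negative exactly on palindromes. Let $f$ be the series with the same vectors and with matrices $B_0=A_1$ and $B_1=A_0-A_1$. Since $A_b=B_0+(1-b)B_1$,
$$\sum_{y:\ x_jy_j=0\text{ for all }j}f(y)=P(x).\tag{3}$$

After one unlabelled step, time is divided into rounds of $3r$ slots: first $1,\dots,r$, then $(1,+),(1,-),\dots,(r,+),(r,-)$. The agents are outside $T$ except as follows.

- **Agent 1** is in $T$ in each slot $1,\dots,r$ according to a fresh fair bit. With probability 1/2 the round is final. In that case agent 1 receives, in slot $r$, a uniform query $k$. It chooses whether to be in $T$ in slot $(k,+)$ or in slot $(k,-)$, and then enters the sink.
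- **Agent 2** draws one uniform $k$ at the start. In each round it is in $T$ in slot $k$ according to a fair bit, which it feeds to the coin of Lemma 2 for $f$. With probability 1/2 the round is final. On tails it then visits $T$ in slot $(k,-)$. On heads it visits $T$ in slot $(k,+)$ with probability $(1-\delta)^2$. It then enters the sink.

In addition, each agent falls into the sink with probability δ in every step. The factor $(1-\delta)^2$ compensates for slot $(k,-)$ being one step later than slot $(k,+)$. Both components have $O(r^2)$ states.

Suppose agent 1 receives query $k$ in round $n$, and its bits in slot $k$ were $x\in\{0,1\}^n$. Its answer matters only if agent 2 drew the same $k$, has the same final round, and has not met it before. By (3), the advantage is
$$r^{-1}4^{-n}\beta\,\eta^{n+1}P(x),$$
where $\beta\ge(1-\delta)^{3r(n+1)}\ge4^{-n-1}$ accounts for survival. Its absolute value is at least $2^{-O(n)}/r$.

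Fix a controller with at most $2^{rN-1}$ nodes. After $N$ non-final rounds, the bits of agent 1 form a uniform tuple $(x^1,\dots,x^r)$ of words of length $N$. A *test* $(k,z)$ is the event that the next $N$ rounds carry $z$ in slot $k$ and end with query $k$. The better answer is "−" iff $z$ is the reverse of $x^k$. Different tuples therefore have different tables of better answers.

Each node determines a table of most likely answers to the tests, with ties broken arbitrarily. At least half of the tuples have a table that belongs to no node. For such a tuple, whichever node is reached errs with probability at least 1/2 on some test. Completing $N$ non-final rounds and then meeting a given test has probability at least $2^{-O(N)}/r$. So the loss is at least $2^{-O(N)}/r^2$, with absolute constants.

For the last claim, take $N=\lfloor\log_C(1/(\varepsilon r^2))\rfloor$, which is at least $1+\frac12\log_C\frac1\varepsilon$. The matching upper bound is Theorem 3 with $h\le1/\delta$. ∎

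*Race.* With an absorbing target, the race objective of [1] is equivalent to $\Diamond T_1\wedge(\neg T_1\,\mathsf U\,T_2)$. Its payoff matrix contains arbitrarily large triangular submatrices with unit diagonal, so it has infinite rank. Once an agent has seen $T$, its own future is irrelevant, so $g_1,g_2\le2$. The formula falls into case 2 with $d=0$.

*Current state opacity.* Consider
$$\neg\Box(\mathit{act}_1=\mathit{act}_2)\wedge\Box(\mathit{reg}_1=\mathit{reg}_2)\wedge\Diamond T_1\wedge\Diamond T_2,$$
with at least two regions and two action labels. Prefixes with different region sequences are inequivalent, so this is case 3. Unlike for meeting, the exponent does not grow with $h$. Fix μ and group the prefixes $x$ of length $t$ as follows.

- If agent 2 produces the region sequence of $x$ with probability below ζ, then $0\le F_x\le\zeta$. These prefixes form one group.
- If agent 2 produces the joint region and action sequence of $x$ with probability at least ζ, group $x$ by that sequence and by whether it contains $T$. These data determine $F_x$.
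- Otherwise, group $x$ by its region sequence and by whether it contains $T$. Dropping the first conjunct raises $F_x$ by at most ζ and gives a function determined by these data.

There are at most $1+4/\zeta$ groups, and functions within a group are ζ-close. Lemma 4 with $\zeta=\Theta(\varepsilon/\tau)$ gives $\mathrm{mem}(I,\varepsilon)=O(\frac{h^2}\varepsilon\log^2\frac1\varepsilon)$.

*Synchronised deadlines.* The race attains the first power of the logarithm. The following formulae attain all higher powers. For $d\ge1$ let
$$\varphi_d=\bigvee_{k=1}^d(\neg A^k_1\wedge\neg A^k_2\wedge\neg T_1\wedge\neg T_2)\,\mathsf U\,\big(A^k_1\wedge A^k_2\wedge((\neg T_1\wedge\neg T_2)\,\mathsf U\,(T_1\wedge T_2))\big).$$
The agents must first show some mark $A^k$ simultaneously and, no earlier than that, first reach $T$ simultaneously.

**Proposition 12.** *For $\varphi_d$, every instance has $\mathrm{mem}(I,\varepsilon)=O((h\log\frac1\varepsilon)^{d+1})$. For some instance and $c>0$, $\mathrm{mem}(I,\varepsilon)\ge c\log^{d+1}\frac1\varepsilon$ for arbitrarily small ε.*

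*Proof.* All prefixes of length $t$ that contain $T$ are equivalent. The class of any other prefix is determined by the first occurrences of the marks. So $g_i(t)\le(t+1)^d+1$, which gives the upper bound.

For the lower bound, build a quiz whose blocks have one slot for marks, followed by slots $(k,\pm)$ for $0\le k\le d$. Agent 1 shows a uniformly random set of marks in each block. With probability 1/2 the block is final and carries a uniform query $k$. Agent 1 then chooses between visiting $T$ in slot $(k,+)$ and in slot $(k,-)$.

Agent 2 draws a uniform $k$. It shows the single mark $A^{\max(k,1)}$ in block $j\ge1$ with probability $2^{-j}$, and visits $T$ in block $n>j$ with probability $2^{j-n}$. It chooses slot $(k,+)$ or $(k,-)$ by the coin for $G_{\rm rot}$, fed with $n-j$ letters if $k\ge1$ and with $n$ letters if $k=0$.

Suppose agent 1 first showed its marks in blocks $j_1,\dots,j_d<n$, and put $j_0=0$. The advantage for query $k$ in block $n$ is
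$$(d+1)^{-1}2^{-n}\eta^{n-j_k+1}G_{\rm rot}(n-j_k).$$
Take $N$ and Λ from Lemma 9. Consider histories of $n_0\in[N,2N)$ blocks that show each mark once, with $n_0-j_k\in[0,N)$ for $k\ge1$ and with all $d+1$ numbers $n_0-j_k$ having residues in Λ. There are $|\Lambda|^{d+1}$ of them. Any two get opposite advantages on a completion of at most $N$ blocks that queries a number on which they differ. Lemma 5 gives $\mathrm{mem}(I,C^{-N})\ge(N/28)^{d+1}$ for a constant $C$. ∎

## 7 Conclusion

For two agents on stopping MDPs, the specification alone determines which of three worst-case regimes governs memory unfolding. In the first, a fixed memory is optimal. In the second, the loss on each instance falls at least doubly exponentially in the number of bits. In the third, there are instances on which it falls only exponentially. For meeting, the number of bits needed can be proportional to the length of the relevant history.

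Several questions remain. Our classification does not cover three or more agents, or agents bound to one policy. We do not claim that the degree $d+1$ is tight for every formula in case 2. Finally, opacity and meeting show that the exponent in case 3 may or may not be bounded independently of the MDP, and we do not know whether this distinction is decidable.

## References

[1] F. Pontiggia, F. Macák, R. Andriushchenko, M. Chiari, M. Češka. Decentralized planning using probabilistic hyperproperties. AAMAS 2025. arXiv:2502.13621.

[2] D. S. Bernstein, C. Amato, E. A. Hansen, S. Zilberstein. Policy iteration for decentralized control of Markov decision processes. JAIR 34, 2009.

[3] C. V. Goldman, S. Zilberstein. Decentralized control of cooperative systems: categorization and complexity analysis. JAIR 22, 2004.

[4] J. S. Dibangoye, C. Amato, A. Doniec. Scaling up decentralized MDPs through heuristic search. UAI 2012.

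[5] R. Dimitrova, B. Finkbeiner, H. Torfah. Probabilistic hyperproperties of Markov decision processes. ATVA 2020.

[6] L. Gerlach, T. Winkler, E. Ábrahám, B. Bonakdarpour, S. Junges. Tractable hyperproperties for MDPs. arXiv:2604.06859, 2026.

[7] O. Carton, C. Choffrut, S. Grigorieff. Decision problems among the main subfamilies of rational relations. RAIRO Theor. Inform. Appl. 40, 2006.

[8] P. Bergsträßer, M. Ganardi. Revisiting membership problems in subclasses of rational relations. LICS 2023.

[9] A. Szilard, S. Yu, K. Zhang, J. Shallit. Characterizing regular languages with polynomial densities. MFCS 1992.

[10] P. Gawrychowski, D. Krieger, N. Rampersad, J. Shallit. Finding the growth rate of a regular or context-free language in polynomial time. Int. J. Found. Comput. Sci. 21, 2010.

[11] P. Turakainen. Generalized automata and stochastic languages. Proc. AMS 21, 1969.

[12] J. Shallit, Y. Breitbart. Automaticity I: properties of a measure of descriptional complexity. JCSS 53, 1996.

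[13] J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications.* Cambridge University Press, 2011.

## A Realising a Comparator

We prove Proposition 10. Write $[x,y]$ for the map that $(x,y)$ induces on $Q$. These maps form a finite monoid $\mathcal S$, which acts linearly on the span of $Q$ and on $\mathcal V$. Put
$$H(x)=\{[x,y]:|y|=|x|\}.$$
Then $H$ is a morphism into the finite monoid of subsets of $\mathcal S$.

### A.1 Bits and a probe

Apply the growth dichotomy to the representatives of ∼. Since ∼ is preserved by appending letters, we obtain $u_0$ and distinct words $w_0,w_1$ of equal length such that the words of $u_0\{w_0,w_1\}^n$ are pairwise inequivalent for every $n$.

For large $n$, two distinct words of $\{w_0,w_1\}^n$ have the same image under $(H,\chi)$. Raising both to a suitable power gives distinct words $z_0,z_1$ of equal length with the same *idempotent* image. All nonempty products of $z_0$ and $z_1$ share this image. Let $E=H(z_0)$. For $i\in\{0,1\}$ and a parameter $J\ge1$, define
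$$V_i=z_0z_iz_0,\qquad Y_i=V_iV_{1-i},\qquad Z_i=Y_0Y_iY_0^J.$$

Every element of $E$ can be written as $ses'$ with $s,e,s'\in E$ and $e$ idempotent. To see this, use $E=E^2$ to write it as a product of $|\mathcal S|+2$ elements of $E$. Two proper nonempty prefixes of the product coincide, and the factor between them can be replaced by its idempotent power.

The words $u_0z_0Y_0z_0$ and $u_0z_0Y_1z_0$ are inequivalent. So for some word of agent 2, the difference of the two residuals has a nonconstant column. Factoring the maps on the two outer copies of $z_0$, these residuals are
$$R\,[u_0,y]\;s_1es_2\;[Y_i,y']\;s_3e's_4\qquad(i=0,1),$$
with $s_1,\dots,s_4,e,e'\in E$ and $e,e'$ idempotent. Put
$$p=R[u_0,y]s_1e,\qquad p_i=ps_2[Y_i,y']s_3e',\qquad \Delta=p_1-p_0,\qquad u=u_0z_0.$$
Since $H(z_0)=H(Y_0)=H(Y_0^J)=E$, we have:

- **(P1)** $p=R\cdot(u,u')$ for some $u'$, and $pe=p$.
- **(P2)** For every $J$ there is a *probe* $b$ with $p\cdot(Z_i,b)=p_i$ for both $i$.
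- **(P3)** $\Delta e'=\Delta$, and Δ has a nonconstant column.

Choose $y_i$ with $[z_i,y_i]=e$ and put $v_i=y_0y_iy_0$. Then $[V_i,v_i]=e$. The *mismatch maps* $t_i=[V_i,v_{1-i}]$ satisfy $et_i=t_ie=t_i$. It follows that, for both $i$,
$$[Y_i,v_0v_0]=t_1,\quad[Y_i,v_1v_1]=t_0,\quad[Y_0,v_0v_1]=e,\quad[Y_1,v_0v_1]=t_1t_0.\tag{4}$$
Let $\mathcal T$ be the semigroup generated by $t_0,t_1$. Define $v_i'$ and $\mathcal T'$ from $e'$ in the same way.

If $pt_1t_0-p$ has infinite rank, replace $(p_0,p_1,e')$ by $(p,pt_1t_0,e)$. Properties (P1)–(P3) still hold, with probe $(v_0v_1)^{J+2}$. We may therefore assume that either Δ has infinite rank, or both Δ and $pt_1t_0-p$ have finite rank.

### A.2 The probe has infinite rank

Suppose Δ has infinite rank. By (P2), so does $p$. We work in $\mathcal V$, where both are nonzero. Let $G$ be the comparator with $\theta_n=(3/4)^n$, which is a rational series.

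**Case 1: $p\notin\mathrm{span}(p\mathcal T)$.** Choose ℓ with $\ell(p)=1$ and $\ell(p\mathcal T)=0$. For bit strings $w,z$ of equal length, $\ell(p\cdot(V_w,v_z))$ is 1 if $w=z$ and 0 otherwise.

Take $K$ from Lemma 8. Encode a letter $\gamma=(i,j)$ by $X_\gamma=V_iV_jV_0^K$ for agent 1 and by $X'_\gamma=v_iv_jv_0^K$ for agent 2. The series with
$$f_n=u'\sum_{|z|=n}G(z)X'_z$$
is rational and satisfies $\ell(R\cdot(uX_w,f_n))=G(w)$ for $|w|=n$. By Lemma 8, $G$ is realisable.

**Case 2: $\Delta\notin\mathrm{span}(\Delta\mathcal T')$.** Both $p_i$ lie in $pE$, and $E=H(V_0)$. So there are words $b_0,b_1$ with $p\cdot(V_0,b_i)=p_i$, which gives
$$\Delta=R\cdot(uV_0,\ u'(b_1-b_0)).$$
Repeat Case 1 with $\Delta$, $v_i'$, $uV_0$ and $u'(b_1-b_0)$ in place of $p$, $v_i$, $u$ and $u'$.

**Case 3: $p\in\mathrm{span}(p\mathcal T)$ and $\Delta\in\mathrm{span}(\Delta\mathcal T')$.** Choose ℓ with $\ell(\Delta)=1$ and $\ell(p)\ne0$, and take $K$ from Lemma 8.

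Let $t\in\mathcal T$ be a product of at most $J+1$ generators. By (4), there is a word $y$ with $[Z_0,y]=[Z_1,y]=t$. This word produces $e$ on the first $Y_0$, the first generator on $Y_i$, and the remaining generators, padded with $e$, on $Y_0^J$.

Take $J\ge K$ large enough. Then a combination π of such words acts in the same way with $Z_0$ as with $Z_1$, and fixes $p$. Likewise, a combination $\pi'$ acts as one linear map Π with both $Z_0$ and $Z_1$, and fixes Δ. For $w\in\{0,1\}^{2n}$ and $1\le k\le2n$,
$$p\cdot(Z_w,\pi^{2n})=p,\qquad p\cdot(Z_w,\pi^{k-1}b\,\pi'^{\,2n-k})=p_0\Pi^{2n-k}+w_k\Delta.$$

Put $\lambda_{2j-1}=4^{-j}$ and $\lambda_{2j}=2^{-j}$, and define
$$\kappa_n=\frac{(3/4)^n+\sum_{k=1}^{2n}\lambda_k\,\ell(p_0\Pi^{2n-k})}{\ell(p)},\qquad f_n=u'\Big(\sum_{k=1}^{2n}\lambda_k\,\pi^{k-1}b\,\pi'^{\,2n-k}-\kappa_n\pi^{2n}\Big).$$
The sequences $\lambda_k$ and $\kappa_n$ satisfy linear recurrences over $\mathbb Q$, so $\sum_nf_n$ is rational. Moreover,
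$$\ell(R\cdot(uZ_w,f_n))=\sum_k\lambda_kw_k-(3/4)^n.$$
With $X_{(i,j)}=Z_iZ_j$, Lemma 8 shows that $G$ is realisable.

### A.3 The probe has finite rank

Suppose Δ and $\Delta'=pt_1t_0-p$ both have finite rank. We now work with actual matrices. The columns of Δ and $\Delta'$ belong to $\mathcal C$.

*Before the probe, the bits have no effect.* Since $\chi(Y_0)=\chi(Y_1)$, equation (4) gives
$$\Delta't_1t_0=\Delta'\cdot(Y_1,v_0v_1)=\Delta'\cdot(Y_0,v_0v_1)=\Delta'e=\Delta'.$$
Hence $p(t_1t_0)^k=p+k\Delta'$ for every $k$. These matrices have entries in $\{0,1\}$, so $\Delta'=0$. With $v=(v_0v_1)^{J+2}$ we obtain
$$p\cdot(Z_0,v)=p\cdot(Z_1,v)=p.\tag{5}$$

*After the probe, agent 2 can stop.* Let $b$ be the probe for $J=1$. Choose $b'$ with $[Y_0,b']=e'$, and let $\Delta(\cdot,\bar y)$ be a nonconstant column. Put $y^*=bb'\bar y\in W$. Now fix $J\ge2$ so large that $y^*$ is constant after its first $(J+1)|Y_0|$ letters. Define $\psi_i(x')=p(Z_ix',y^*)$. Since $\chi(Y_0)$ is idempotent,
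$$\psi_1(x')-\psi_0(x')=\Delta(Y_0^{J-1}x',b'\bar y)=\Delta(Y_0x',b'\bar y)=\Delta(x',\bar y).$$
So $\psi_1-\psi_0$ is not constant.

By the choice of $J$, $\psi_i(x')=q(Y_0x',a^\omega)$ for some $q\in Q$ and $a\in\Sigma$. As $\chi(Y_0Z_j)=\chi(Y_0)$, we get $\psi_i(Z_jx')=\psi_i(x')$. Together with (5), this yields
$$R(uZ_{i_1}\cdots Z_{i_m}x',\ u'v^{k-1}y^*)=\begin{cases}\psi_{i_k}(x')&\text{if }k\le m,\\ p(x',v^{k-m-1}y^*)&\text{if }k>m.\end{cases}\tag{6}$$

*The weighted sum.* Choose $x^+,x^-\in W$ such that the numbers $\alpha_i=\psi_i(x^+)-\psi_i(x^-)$ are different. They lie in $\{-1,0,1\}$. Give the double block $Z_iZ_j$ the weight $\alpha_i+\alpha_j$. After exchanging $x^+$ and $x^-$ if necessary, there are double blocks $D_0$ of weight 0 and $D_1$ of weight 2. Let $X_{(i,j)}=D_iD_jD_0$, which consists of six blocks.

For $j\ge1$ and $1\le l\le6$, agent 2 emits $u'v^{6(j-1)+l-1}y^*$ with probability $c\lambda_l^j$, where now
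$$(\lambda_1,\dots,\lambda_6)=(\tfrac14,\tfrac14,\tfrac12,\tfrac12,\tfrac34,\tfrac34),\qquad c=\tfrac3{26}.$$
This mixture of geometric distributions is generated by a rational stopping chain.

Let $\nu_0$ be the bet with weight 1 on $x^+$ and $-1$ on $x^-$. For $w=(a_1,b_1)\cdots(a_n,b_n)$, equation (6) gives
$$\langle\nu_0,F_{uX_w}\rangle=2c\sum_{j=1}^n(4^{-j}a_j+2^{-j}b_j)+r_n.$$
Here $r_n$ comes from the probes with $j>n$. It does not depend on $w$, and $|r_n|\le(3/4)^n$.

*The threshold.* Choose $x^*$ with $\psi_0(x^*)\ne\psi_1(x^*)$. Let $\nu_1$ have weight 1 on $Z_0^4Z_1x^*$ and $-1$ on $Z_0^5x^*$. By (6), only the probe with $j=n+1$ and $l=5$ distinguishes these two continuations. So
$$\langle\nu_1,F_{uX_w}\rangle=\pm c(3/4)^{n+1},$$
with a fixed sign. Let ν be $\nu_0$ plus the rational multiple of $\nu_1$ that contributes $-5(3/4)^n$. Then $\langle\nu,F_{uX_w}\rangle=2c\,G(w)$, where $G$ has the threshold
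$$\theta_n=\frac{5(3/4)^n-r_n}{2c}\in\Big[\frac2c\Big(\frac34\Big)^n,\ \frac3c\Big(\frac34\Big)^n\Big].$$
Thus $G$ is a realisable comparator. ∎
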